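# Hardness of Approximation for Single-Sink Buy-at-Bulk with Several Traffic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sink buy-at-bulk network design one buys cables for the edges of an undirected graph, as cheaply as possible, so that given demands can reach a sink. The problem has constant-factor approximations. We study the version with $m$ alternative demand vectors, called scenarios: the cables are bought once, and each scenario is routed separately. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this version has no constant-factor approximation. The ratio must grow as $\Omega(m^{1/3})$, even with one cable type and 0/1 demands. If a scenario may have several sinks of the same commodity, the bound becomes $\Omega(\sqrt m)$. For one cable type we nearly match the latter bound with a randomized $O(\sqrt m\log^{1/4}m)$ approximation.

## 1 Introduction

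Suppose that an operator has to link a number of sites to a data center. Capacity is sold in whole cables, which stay in the ground for years. The traffic changes much faster: it comes from offices by day and from homes by night. The routing can follow these changes, so a good design uses the same cable for different traffic at different times.

When the traffic is fixed, this is *Single-Sink Buy-at-Bulk* (SSBB). The input is an $n$-node undirected graph $G=(V,E)$ with lengths $c(e)\ge0$, a sink $r$, demands $d(v)\ge0$, and $k$ cable types. A cable of type $i$ has capacity $\mu_i$ and costs $\sigma_ic(e)$ on edge $e$. An edge may receive any number of cables. The goal is a cheapest installation that carries all demands to $r$. Guha, Meyerson, and Munagala [16] found the first constant approximation. Later ratios include 76.8 by Gupta, Kumar, and Roughgarden [17], 24.92 by Grandoni and Italiano [13], and 20.41 by Grandoni and Rothvoß [14].

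In *Robust SSBB* (RSSBB) the input lists $m$ demand vectors $d^1,\dots,d^m$, and the installation must support each of them on its own. Solving the scenarios separately gives an $O(m)$ approximation, and tree embeddings [3,10] give $O(\log n)$. To our knowledge, no superconstant lower bound was known.

We show that the constant approximability of SSBB does not survive uncertain traffic. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time algorithm for RSSBB has ratio $\Omega(m^{1/3})$. This holds for every large fixed $m$, with one cable type and 0/1 demands (Theorem 1). The same bound follows for two-stage stochastic SSBB and, unconditionally, for the integrality gap of the natural relaxation.

We also consider *Single-commodity Robust Network Design* (SRND). Here there is one cable type, and a scenario is any vector of supplies and demands that sums to zero. For SRND we prove a lower bound of $\Omega(\sqrt m)$ under the same assumption (Theorem 2), and an upper bound of $O(\sqrt m\log^{1/4}m)$ (Theorem 3). The upper bound also covers RSSBB with one cable type, where the exact exponent, between $1/3$ and $1/2$, remains open.

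The lower bounds rest on the following effect. In our instances many scenarios can make progress on the same edge, each in its own random direction. In a network with many cycles they can all exploit this. Along a path, however, the directions cancel, and $g^2$ edges advance a typical scenario by only about $g$. A network with few cycles therefore loses a factor $g$. Since cables are indivisible, a cheap solution occupies only a small part of the graph. We arrange that it is hard to tell whether any small part has many cycles.

**Related Work.** Constant approximations for SSBB persist when the concave cable cost is unknown [11], and when sinks have to be opened at a price [24]. They also exist for virtual private network design [17], where only bounds on each terminal's traffic are known, and for a stochastic model in which capacity is paid for by use [18]. SRND is studied in [5,6,23], which give NP-hardness results and exact methods.

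Superconstant hardness is known for problems with many commodities: see Andrews [2] for buy-at-bulk, and [1,22] for robust design over a polytope of traffic matrices. For a polytope of single-source demands, even the fractional problem is coNP-hard [7]. In our setting there is one commodity, and the fractional problem is a linear program of polynomial size.

Randomly thinning a hard instance to control its girth or degree is a known device [2,20]. The factor $\sqrt m$ is the order of the projection constant of $\ell_1^m$ [15]. Our construction was guided by the connection between Steiner nodes and Lipschitz extension described in [21].

**Preliminaries.** From now on there is one cable type, and we scale so that $\mu_1=\sigma_1=1$. A solution is a vector $z\in\mathbb Z_{\ge0}^E$ of cost $c(z)=\sum_ec(e)z(e)$, and $OPT$ is the minimum cost. Graphs may have parallel edges. Flows are signed, relative to a fixed orientation of the edges.

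In RSSBB we set $d^j(r)=-\sum_{v\ne r}d^j(v)$. In both problems, $z$ is then feasible if for every $j$ some flow $f^j$ with $|f^j|\le z$ has net outflow $d^j(v)$ at each node $v$. Take any map $\Phi=(\phi_1,\dots,\phi_m):V\to\mathbb R^m$, multiply these equations by $\phi_j(v)$, and add them up. For feasible $z$ this gives

$$\sum_{j=1}^m\sum_{v\in V}d^j(v)\phi_j(v)\le\sum_{e=uv}z(e)\,\|\Phi(u)-\Phi(v)\|_1.\tag{1}$$

A *unique game* over $[K]=\{1,\dots,K\}$ is a multiset of constraints $(u,v,\pi)$, where $u\neq v$ are variables and $\pi$ is a permutation of $[K]$. A labeling $a$ satisfies the constraint if $\pi(a(u))=a(v)$. The *value* of the game is the largest fraction of constraints satisfied by one labeling. We use two published facts.

- For every $\eta\in(0,1/6)$ there is a $K$ such that it is NP-hard to distinguish unique games over $[K]$ of value at least $1/3$ from those of value at most $\eta$. This is a consequence of the 2-to-2 Games Theorem [4,9,19], which even allows $1/2-\eta$ in place of $1/3$.
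- There is a constant $\Delta'$ such that, for every $N$, one can construct in polynomial time an *expander*: an $N$-vertex graph of maximum degree at most $\Delta'$ in which at least $\min\{|S|,N-|S|\}$ edges leave each vertex set $S$ (see [8], repeating edges if needed).

Section 2 turns a base graph with suitable properties into an RSSBB instance. Section 3 obtains the base graph from a unique game and derives the lower bounds. Section 4 gives the algorithm.

## 2 The Reduction

Fix an integer $g\ge2$. The gap will be proportional to $g$. Define the constants

$$D=g^2,\quad W=2D^2,\quad R=gW,\quad \Delta=10^7,\quad \varepsilon=\tfrac16(\Delta+\Delta')^{-DR},\quad M=2gR^D/\varepsilon .$$

A *base graph* is a loopless graph $B$ on $N$ vertices in which each edge $e=(u,v)$ has an orientation, a permutation $\pi_e$ of $[K]$, and a *shift* $s(e)\in\{-1,1\}^D$. Paths and cycles may use edges in either direction. The shift $s(P)$ of a path is the sum of the shifts of its edges, negated for edges traversed backwards. We call $B$ *admissible* if:

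1. its maximum degree is at most $\Delta$;
2. it has no cycle of length at most $R$;
3. $\|s(P)\|_1\le7g^3$ for every path $P$ with at most $D$ edges.

The *label graph* $H$ has the vertices $(v,a)$, for $v\in V(B)$ and $a\in[K]$. Each edge $e=(u,v)$ of $B$ has $K$ *lifts* in $H$, joining $(u,a)$ to $(v,\pi_e(a))$. The lifts of an edge form a matching, so a path in $H$ projects to a non-backtracking walk in $B$. Given lists $\Lambda(v)\subseteq[K]$, let $H[\Lambda]$ be the subgraph induced by the pairs $(v,a)$ with $a\in\Lambda(v)$.

The reduction separates two kinds of base graphs.

- $B$ is *rich* if there are a labeling $a^*$ and circulations $f_1,\dots,f_D$ in $B$, supported on the edges satisfied by $a^*$, such that $|f_j|\le1$ and $\sum_es_j(e)f_j(e)=N$ for each $j$.
- $B$ is *poor* if, for all lists $\Lambda$ of size at most $M$, one can make $H[\Lambda]$ a forest by deleting the lifts of at most $\varepsilon N$ edges of $B$.

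We now build $G$. Let $X$ be an expander on $V(B)$. Besides the sink $r$, the graph has a *hub* $[v,x]$ and $K$ *switches* $[v,a,x]$, $a\in[K]$, for every $v\in V(B)$ and every point $x$ of the torus $\mathbb Z_R^D$. These nodes *lie over* $v$. There are four kinds of edges.

**Link edges**, of length 1, join $[u,a,x]$ to $[v,\pi_e(a),x+s(e)]$ for each edge $e=(u,v)$ of $B$.

**Hub edges**, of length 1, join $[u,x]$ to $[v,x]$ for each edge $uv$ of $X$.

**Access edges**, of length $D$, join $[v,x]$ to each $[v,a,x]$.

**Exit edges**, of length $R$, join each switch to $r$.

There are $Dg=g^3$ scenarios, indexed by $j\in[D]$ and $\tau\in\{0,\dots,g-1\}$. In scenario $(j,\tau)$, each hub $[v,x]$ with $x_j=\tau W$ sends one unit to $r$. Let $U=NR^D$ be the number of hubs.

**Lemma 1.** *If $B$ is admissible and rich, then $OPT\le C_0U$, where $C_0$ is an absolute constant.*

*Proof.* Let $G^*$ consist of the $U$ switches $[v,a^*(v),x]$ and the link edges between them. We install cables in three places.

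First, put $4\Delta+1$ cables on every edge of $G^*$. This costs $O(U)$.

Second, call $x$ *active* if one of its coordinates is a multiple of $W$. At most $(D/W)R^D=R^D/(2D)$ points are active. At each active $x$, put $\Delta+1$ cables on every hub edge and $\Delta$ cables on every access edge leading to $G^*$. This costs $O(DN)$ per active point, and $O(U)$ in total.

Third, we aggregate along Euler tours, as in [13,17]. In each component of $G^*$ with at least $R$ nodes, take an Euler tour of a doubled spanning tree and list the nodes by first visit. Cut the list into consecutive groups of between $R$ and $2R$ nodes. Put $2\Delta$ cables on one exit edge of each group. This costs at most $(U/R)\cdot2\Delta\cdot R=O(U)$.

It remains to route scenario $(j,\tau)$. The *lower end* of an edge $e=(u,v)$ of $B$ is $u$ if $s_j(e)=1$, and $v$ otherwise. Link edges inherit this notion. Let $p_v$ be the net flow that $f_j$ sends out of $v$ on the edges whose lower end is $v$. The net outflow on the other edges at $v$ is then $-p_v$. Moreover,

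$$|p_v|\le\Delta,\qquad\sum_vp_v=\sum_es_j(e)f_j(e)=N.$$

Consider a point $x$ with $x_j=\tau W$. The numbers $1-p_v$ sum to zero and have absolute value at most $\Delta+1$. By expansion and the max-flow min-cut theorem, the hub edges can redistribute the unit demands so that $[v,x]$ holds the signed amount $p_v$. The access edges pass these amounts to $G^*$.

Given weights $\omega:\mathbb Z_R\to[0,1]$, define a flow in $G^*$ as follows. A link edge that comes from $e$, and whose lower end has $j$-th coordinate $l$, carries $\omega(l)f_j(e)$. This uses at most one cable per edge. The net outflow at $[v,a^*(v),x]$ is

$$p_v\,\bigl(\omega(x_j)-\omega(x_j-1)\bigr).\tag{2}$$

Choose $\omega(\tau W+l)=1-l/R$ for $l=0,\dots,R-1$. Then (2) equals $p_v-p_v/R$ if $x_j=\tau W$, and $-p_v/R$ otherwise. After this flow, every node $[v,a^*(v),x]$ holds $p_v/R$.

If $p_v\ne0$, then $v$ lies on a cycle of satisfied edges. This cycle has more than $R$ vertices, so the component of $[v,a^*(v),x]$ has at least $R$ nodes, and the node belongs to a group. The amounts in one group have total absolute value at most $2\Delta$. We send them along the group's segment of the tour to its exit edge, and on to $r$. The tour uses each edge at most twice, so the remaining $4\Delta$ cables per link edge suffice. □

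**Lemma 2.** *If $B$ is admissible and poor, then $OPT\ge gU/32$.*

*Proof.* Let $z$ be feasible. We may assume $c(z)\le gU$. We construct a map $\Phi$, depending on $z$, and apply (1).

**a) Extracting a forest.** The *load* of $v\in V(B)$ is the number of cables with an end over $v$. All lengths are at least 1, so the loads sum to at most $2gU$. Hence at most $2gU/M=\varepsilon N$ vertices have load above $M$. Give these vertices empty lists. For any other $v$, let $\Lambda(v)$ contain the labels $a$ such that some cable touches a switch $[v,a,x]$. Since $z$ is integral, $|\Lambda(v)|\le M$.

As $B$ is poor, there are at most $\varepsilon N$ edges whose lifts meet all cycles of $H[\Lambda]$. Call a vertex *bad* if it is an end of one of these edges or has load above $M$, and *good* otherwise. At most $3\varepsilon N$ vertices are bad. The part $F$ of $H[\Lambda]$ over the good vertices is a forest. Every link edge that carries a cable and has both ends over good vertices projects to an edge of $F$.

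Let $\chi(v)=\min\{1,\delta(v)/(DR)\}$, where $\delta(v)$ is the number of edges on a shortest path in $B\cup X$ from $v$ to a bad vertex ($\infty$ if there is none). At most $3\varepsilon N(\Delta+\Delta')^{DR}=N/2$ vertices have $\chi(v)<1$. Therefore

$$\sum_v\chi(v)\ge N/2.\tag{3}$$

**b) Collapsing the forest.** Root the trees of $F$, and classify the edges by the depth of their child end modulo $D$. For some class, the link edges projecting to it carry at most a $1/D$ fraction of all cables on link edges. Call these link edges *cut*, and remove the class from $F$. This leaves rooted pieces of height at most $D-1$.

For $(v,a)\in F$, consider the path from $(v,a)$ to the root of its piece. It projects to a path $P$ of $B$, because $B$ has no short cycles. Set $y(v,a)=s(P)$. For $(v,a)\notin F$, set $y(v,a)=0$. Define the *position* of a hub $[v,x]$ to be $x$, and that of a switch $[v,a,x]$ to be $x+y(v,a)$.

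If a link edge projects to an edge inside a piece, its ends have the same position. For a cut link edge or an access edge, the two positions differ by the shift of a path with at most $D$ edges. This vector has $\ell_1$-norm at most $7g^3$.

**c) The potentials.** Let $|\cdot|_R$ denote the cyclic distance from 0 in $\mathbb Z_R$. Define $\Psi=(\psi_{j,\tau})$ on the torus by

$$\psi_{j,\tau}(x)=\max\{0,\;W/2-|x_j-\tau W|_R\}.$$

A unit step in one coordinate changes exactly one of these functions, and changes it by 1. For each $j$, at most one of them is nonzero at $x$. Thus, for every integer vector $y$,

$$\|\Psi(x+y)-\Psi(x)\|_1\le\|y\|_1,\qquad\|\Psi(x)\|_1\le DW/2=gR/2\le DR.\tag{4}$$

Set $\Phi(r)=0$. To a node over $v$ with position $x'$, assign $\Phi=\chi(v)\Psi(x')$.

Consider an edge whose ends lie over $u$ and $v$ and have positions differing by $y$. Since $|\chi(u)-\chi(v)|\le1/(DR)$, by (4) the $\ell_1$-change of $\Phi$ across the edge is at most

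$$1+\min\{\chi(u),\chi(v)\}\,\|y\|_1.$$

For the edges that carry cables we obtain the following bounds.

- Across a hub edge or an uncut link edge, the change is at most 1. Either the positions agree or one end lies over a bad vertex.
- Across a cut link edge, it is at most $1+7g^3$. The average over all cables on link edges is therefore at most $1+7g^3/D\le8g$.
- Across an access edge, it is at most $1+7g^3\le8gD$.
- Across an exit edge, it is at most $gR/2$, directly from (4).

So the right side of (1) is at most $8g\,c(z)$. By (3), the left side is

$$Dg\cdot R^{D-1}\cdot\frac W2\cdot\sum_v\chi(v)\ \ge\ \frac{DU}4=\frac{g^2U}4.$$

Hence $c(z)\ge gU/32$. □

## 3 A Sampling Rule for the Base Graph

Set $\eta=M^{-2}2^{-300M^2/\varepsilon}$, and let $K$ be the corresponding alphabet size from the Preliminaries. We need to turn games of value at least $1/3$ into rich base graphs, and games of value at most $\eta$ into poor ones.

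Sampling a linear number of constraints is the natural way to get small degrees and large girth. One would then like to prove poorness by a union bound over all lists. This fails, because there are about $K^{MN}$ choices and $K$ grows as $\eta$ shrinks. However, in a connected part of $H$ one label determines all the others. Only large components can contain cycles, so a few labels suffice to describe everything that matters.

Let $t=\max\{R,\lceil\log_2K\rceil\}$ and $Q=200^{t+2}$.

**Sampling rule:** *Replace each variable that occurs in $q$ constraints by $qQ$ clones. These are the $N$ vertices of $B$. Draw $100N$ independent edges $e_i=(u_i,v_i)$. For each, choose a uniform constraint, which supplies the permutation $\pi_i$, a uniform clone of each of its two variables, and a uniform shift. Then delete, in this order:*

1. *all edges at vertices of degree above $\Delta$;*
2. *one edge from every cycle of length at most $t$, chosen without looking at the shifts;*
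3. *one edge from every path $P$ with at most $D$ edges and $\|s(P)\|_1>7g^3$.*

The result is always admissible.

**Lemma 3.** *If the game has value at least $1/3$, then $B$ is rich with probability at least $9/10$. If it has value at most $\eta$, then $B$ is poor with probability at least $9/10$.*

*Proof.* Note that $N\ge Q$, so the error terms below that decay exponentially in $N$ are negligible.

**a) Few edges are deleted.** A sampled edge contains a given clone with probability $2/N$, and a given pair of clones with probability at most $2/(NQ)$. Each degree is binomial with mean 200. So the expected number of deletions in step 1 is at most $N\cdot E[\deg^2]/\Delta\le N/100$.

The expected number of cycles of length $l\ge2$ is at most

$$(100N)^l\cdot N\Bigl(\frac2N\Bigr)^{l-1}\frac2{NQ}=\frac{200^lN}Q.$$

The sum over $l\le t$ is at most $N/100$.

After step 2 there are at most $2N\Delta^D$ paths with at most $D$ edges. For each of them, $\|s(P)\|_1$ is the maximum of $2^D$ sums, each of at most $D^2$ independent signs. By Hoeffding's inequality it exceeds $7g^3$ with probability at most $2^De^{-49D/2}$. So step 3 deletes at most $2N(2\Delta e^{-49/2})^D\le N/100$ edges in expectation.

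By Markov's inequality, at most $3N$ edges are deleted in total with probability at least $0.99$.

**b) Value at least $1/3$.** Extend an optimal labeling $a^*$ to the clones. With probability at least $1-e^{-N/5}$, it satisfies at least $30N$ sampled edges. Let $A$ be the first $30N$ of them. This set is independent of the shifts.

Call an edge set *$j$-flat* if some function $\theta$ on the vertices has $s_j(e)=\theta(v)-\theta(u)$ for all its edges $e=(u,v)$. A fixed set of $26N$ edges is $j$-flat with probability at most $2^{-25N}$, since the signs on a spanning forest determine the others. Also $\binom{30N}{4N}\le2^{18N}$. So, with probability at least $1-D2^{-7N}$, no $26N$ edges of $A$ are $j$-flat for any $j$.

Assume these events and the one in (a). The set $A'$ of surviving edges of $A$ has size at least $27N$. By linear programming duality,

$$\max_f\sum_{e\in A'}s_j(e)f(e)=\min_\theta\sum_{e=(u,v)\in A'}|s_j(e)-\theta(v)+\theta(u)|,$$

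where $f$ ranges over the circulations on $A'$ with $|f|\le1$. By total unimodularity, the minimum is attained by an integral $\theta$. For this $\theta$, more than $N$ terms are nonzero integers. Scaling down a maximizer gives $f_j$, so $B$ is rich.

**c) Value at most $\eta$.** Let $\Lambda$ be lists of size at most $M$. Let $H_i$ be the spanning subgraph of $H[\Lambda]$ formed by the lifts of the surviving edges among $e_1,\dots,e_i$. A component is *large* if it has at least $t$ vertices. Call $i$ *critical* if $e_i$ survives and has a lift in $H[\Lambda]$ with both ends in large components of $H_{i-1}$.

We claim that every cycle of $H[\Lambda]$ contains a lift of a critical edge. Let $i$ be the largest index on the cycle, and suppose that $i$ is not critical. Removing the lifts of $e_i$ breaks the cycle into paths of $H_{i-1}$. Each path has at least one edge, since the lifts form a matching. One of the paths lies in a component that is not large. It projects to a non-backtracking walk in $B$ that has fewer than $t$ edges, avoids $e_i$, and has both ends in $\{u_i,v_i\}$. Then $B$ has a cycle of length at most $t$, a contradiction.

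It now suffices to show that, with high probability, no $\Lambda$ has more than $\varepsilon N$ critical indices.

Number the entries of each list, so that each vertex of $H[\Lambda]$ occupies a *slot* in $V(B)\times[M]$. The vertex sets of the components of all the $H_i$ form a laminar family, whose minimal large members are disjoint. Pick one *seed* in each of these. There are at most $MN/t$ seeds, and every large component of every $H_i$ contains one. The *certificate* of $\Lambda$ records:

- the slots and the labels of the seeds;
- for each $i$, the set $J_i\subseteq[M]^2$ of pairs $(p,p')$ such that a lift of $e_i$ joins the slots $(u_i,p)$ and $(v_i,p')$ in $H[\Lambda]$. If $e_i$ was deleted, $J_i$ is empty.

Since $t\ge\log_2K$, the number of possible certificates is at most

$$2^{MN}\cdot K^{MN/t}\cdot2^{100M^2N}\le2^{102M^2N}.$$

Fix any possible certificate before the edges are drawn. Given $e_1,\dots,e_{i-1}$, join slots as prescribed by $J_1,\dots,J_{i-1}$. For each slot connected to a seed, take the lexicographically first path to it from a seed. Label the slot by carrying the seed's label along this path, applying the permutations or their inverses. This defines lists $\Lambda_i$ of size at most $M$ that do not depend on $e_i$. Call $i$ *lucky* if $\pi_i(a)\in\Lambda_i(v_i)$ for some $a\in\Lambda_i(u_i)$.

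Let $\beta$ be the probability that $i$ is lucky, given $e_1,\dots,e_{i-1}$. Label each variable of the game independently, by choosing a uniform clone and a uniform entry of its list in $\Lambda_i$ (any label if the list is empty). In expectation this satisfies at least a $\beta/M^2$ fraction of the constraints. Hence $\beta\le M^2\eta$.

It follows that the fixed certificate has $\varepsilon N$ or more lucky indices with probability at most $2^{100N}(M^2\eta)^{\varepsilon N}$. The probability that this happens for some certificate is at most

$$2^{(102M^2+100-300M^2)N}\le2^{-N}.$$

Finally, for the true certificate of $\Lambda$, every vertex in a large component of $H_{i-1}$ receives its true label. So every critical index is lucky, and $B$ is poor with probability at least $1-2^{-N}$. □

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $m$, RSSBB with $m$ scenarios has no polynomial-time $\gamma m^{1/3}$ approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for randomized algorithms, and with 0/1 demands and one cable type of unit capacity.*

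*Proof.* Let $g=\lfloor m^{1/3}\rfloor$. Given a unique game, sample $B$, build $G$, and repeat scenarios until there are $m$. The parameters $D,R,K,t,Q$ depend only on $g$, so this takes polynomial time.

Run an algorithm whose expected ratio is below $g/(320C_0)$, and accept if its solution costs less than $gU/32$. If $B$ is rich, we accept with probability at least $9/10$, by Lemma 1 and Markov's inequality. If $B$ is poor we never accept, by Lemma 2. By Lemma 3, this solves an NP-hard problem with error probability at most $1/5$. □

**Remark 1.** *Capacities and demands are integral, so a feasible scenario can be routed with one path per source. Theorem 1 therefore holds for both splittable and unsplittable demands.*

In *two-stage stochastic SSBB*, cables can be bought in advance, or at an inflated price after a random scenario is revealed. The objective is the expected cost.

**Corollary 1.** *(i) The hardness in Theorem 1 holds for two-stage stochastic SSBB with $m$ equally likely scenarios and inflation factor $m$. (ii) Unconditionally, the relaxation of RSSBB to real $z$ has integrality gap $\Omega(m^{1/3})$, even with 0/1 demands and one cable type of unit capacity.*

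*Proof.* (i) A plan that buys $z_0$ in advance and $z_j$ in scenario $j$ has expected cost $c(z_0+z_1+\dots+z_m)$, and this sum is feasible for RSSBB. Conversely, any RSSBB solution can be bought in advance.

(ii) Take $K\ge1/\eta$, and the game with two variables and one constraint for each cyclic shift of $[K]$. Its value is $1/K$, so $B$ is poor with probability at least $9/10$. If we forget the labels, so that the alphabet has size one and every edge is satisfied, the proof of Lemma 3 shows that $B$ is rich with probability at least $9/10$. Fix a $B$ with both properties.

Take the solution of Lemma 1 for the one-label instance. Divide the capacity and the flows of each link, access and exit edge equally among its $K$ copies. Flow conservation is preserved, because the lifts of an edge match the labels of its two ends perfectly. This fractional solution costs at most $C_0U$, while $OPT\ge gU/32$. □

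### 3.1 Allowing Several Sinks

The $g$ translates $\tau$ were needed only to keep the exit edges cheap. If scenarios have their own sinks, one scenario per coordinate is enough.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $m$, SRND with $m$ scenarios has no polynomial-time $\gamma\sqrt m$ approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for randomized algorithms, and with unit capacity and demands in $\{-1,0,1\}$.*

*Proof.* Let $g=\lfloor\sqrt m\rfloor$. Use the graph $G$ with the exit edges lengthened to $gR$. There are $D\le m$ scenarios. In scenario $j$, a hub $[v,x]$ has demand $1$ if $x_j=0$ and $-1$ if $x_j=R/2$. All other nodes, including $r$, have demand zero.

Suppose that $B$ is rich, and follow Lemma 1. Call $x$ active if some coordinate is $0$ or $R/2$. At most $2DR^{D-1}\le R^D/(2D)$ points are active. Take $\omega(l)=1$ for $0\le l<R/2$, and $\omega(l)=0$ otherwise. By (2), the net outflow is $p_v$ where $x_j=0$, is $-p_v$ where $x_j=R/2$, and is zero elsewhere. At both ends, the hub and access edges convert between these amounts and the unit demands. No exit edge is needed, and $OPT\le C_0U$.

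Suppose that $B$ is poor, and follow Lemma 2 with $\psi_j(x)=|x_j-R/2|_R$. The first inequality in (4) still holds, and $\|\Psi(x)\|_1\le DR/2$. This is at most $DR$, and at most $g$ times the new length of an exit edge. So the right side of (1) is again at most $8g\,c(z)$. The left side is

$$D\cdot R^{D-1}\cdot\frac R2\cdot\sum_v\chi(v)\ge\frac{DU}4.$$

Hence $OPT\ge gU/32$, and we conclude as in Theorem 1. □

## 4 A Nearly Matching Algorithm

We now approximate SRND with arbitrary rational demands. The idea is to buy cables for signed combinations of the scenarios, in which much of the flow cancels.

By adding empty scenarios, we may assume that $m$ is a power of two. Let $(h_{ij})$ be an $m\times m$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal columns. Let $\lambda=\lceil(\ln2m)^{1/4}\rceil$.

**Forest step:** Compute a forest $T$ on $V$ such that every scenario sums to zero on each tree. The indicator of "$d^j(S)\ne0$ for some $j$" is a proper function of $S$. So the algorithm of Goemans and Williamson [12] finds such a forest within a factor 2 of the minimum length.

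**Mixing step:** For each $i$, let $b^i=\frac1m\sum_jh_{ij}d^j$. Compute a minimum-cost transportation plan for $b^i$ under shortest-path distances. Let $w^i(u,v)\ge0$ be the amount it ships from $u$ to $v$.

**Rounding step:** Independently for each $i$, round the numbers $\lambda w^i(u,v)$ to integers $\hat w^i(u,v)$ as described below. Install $\hat w^i(u,v)$ cables along a shortest path from $u$ to $v$. Let $\hat b^i$ be the demand vector routed by the shipments $\hat w^i/\lambda$.

**Repair step:** Let $\xi^i$ be the flow on $T$ that routes $b^i-\hat b^i$. Install $\lceil\max_j|\sum_ih_{ij}\xi^i(e)|\rceil$ further cables on each edge $e$ of $T$.

For the rounding, root the trees of $T$ and make two copies $v^+,v^-$ of each node. Add arcs $u^+\to v^+$ and $v^-\to u^-$ whenever $u$ is the parent of $v$. Add an arc $v^-\to v^+$ for each root $v$, and an arc $u^+\to v^-$ of value $\lambda w^i(u,v)$ for each pair $u,v$.

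These values extend to a circulation. The arc entering $v^+$ carries the total sent by the subtree of $v$, and the arc leaving $v^-$ carries the total received by it. The two totals agree at a root, because $b^i$ sums to zero on each tree.

While some arc is fractional, the fractional arcs contain an undirected cycle. Push flow around it until an arc becomes integral, choosing the direction at random so that the expected change is zero. This yields an integral circulation with the same expectation, in which every arc has been rounded up or down.

**Theorem 3.** *For $m\ge2$ given as part of the input, SRND has a randomized polynomial-time approximation with expected ratio $O(\sqrt m\log^{1/4}m)$. In particular, so does RSSBB with one cable type.*

*Proof.* The rounded values form a circulation, so $\hat b^i$ sums to zero on each tree and $\xi^i$ exists. By orthogonality, $d^j=\sum_ih_{ij}b^i$. To route scenario $j$, send $h_{ij}/\lambda$ along each path of cables installed for index $i$, and send $\sum_ih_{ij}\xi^i$ on $T$. So the solution is feasible.

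Let $z$ be an optimal solution, with flows $f^1,\dots,f^m$. The flow $\frac1m\sum_jh_{ij}f^j$ routes $b^i$. By the Cauchy–Schwarz inequality and orthogonality, every edge satisfies

$$\sum_i\Bigl|\frac1m\sum_jh_{ij}f^j(e)\Bigr|\le\Bigl(\sum_jf^j(e)^2\Bigr)^{1/2}\le\sqrt m\,z(e).$$

The transportation plans therefore cost at most $\sqrt m\,OPT$ in total. The expected cost of the rounding step is at most $\lambda\sqrt m\,OPT$.

Every scenario sums to zero on each component of the support of $z$, so $T$ has length at most $2\,OPT$. Fix an edge $e$ of $T$. Up to sign, $\lambda\xi^i(e)$ is the difference of the rounding errors on the two arcs that come from $e$. Thus $\xi^1(e),\dots,\xi^m(e)$ are independent, have mean zero, and are at most $2/\lambda$ in absolute value. The maximal inequality for sub-Gaussian variables gives

$$E\Bigl[\max_j\Bigl|\sum_ih_{ij}\xi^i(e)\Bigr|\Bigr]\le\frac2\lambda\sqrt{2m\ln2m}.$$

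The total expected cost is at most

$$\Bigl(\lambda\sqrt m+2+\frac4\lambda\sqrt{2m\ln2m}\Bigr)OPT=O(\sqrt m\log^{1/4}m)\,OPT.\qquad\square$$
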